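# Orthonormal Multiple Cuts Can Slow the Atkinson–Vaidya Algorithm by a Factor of the Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mitchell and Ramaswamy state that the analytic center algorithm of Atkinson and Vaidya needs only $O(nL^2\log q)$ Newton steps when up to $q\le n$ selectively orthonormalized central cuts are added per oracle call. The algorithm requires a reference slack for each new cut, which their paper leaves unspecified. If this is the slack after recentering, we show that the worst-case number of oracle calls is $\Theta(qnL^2)$ for all $1\le q\le n$, provided $L$ exceeds a constant multiple of $\log n$. The lower bound uses exactly orthonormal batches and holds however the approximate centers are computed. Once $q$ exceeds a constant, the original stopping test can declare a feasible problem infeasible. If instead the reference slack is at most a constant times the Dikin width of the cut, and the oldest eligible cut is deleted first, then in all large dimensions orthonormal batches of constant size can keep the algorithm from ever finding a feasible point.

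**Key words:** Cutting plane, analytic center, multiple cuts, Selective Orthonormalization, lower bounds.

## 1 Introduction

This paper concerns the cost of adding multiple cuts in a polynomial analytic center method for the *convex feasibility problem*. A convex set $C\subseteq[-2^L,2^L]^n$ is either empty or contains a ball of radius $2^{-L}$. Using a separation oracle, we must find a point of $C$ or report that there is none. Every deterministic method needs $\Omega(nL)$ oracle calls (Ref. 3). The volumetric method and its descendants attain this order (Refs. 4, 5, 6).

The analytic center method that keeps all of its cuts was analyzed in Ref. 7, with a bound polynomial in $2^L$. Atkinson and Vaidya (Ref. 2) obtained a bound of $O(nL^2)$ iterations by adding one shallow cut at a time and deleting unimportant cuts. Each of their cuts carries a *reference slack*, and it is considered for deletion only when its slack exceeds twice that value.

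In practice one prefers to add several cuts through the current center. Such batches were studied by Ye (Ref. 8) and by Goffin and Vial (Ref. 9). Mitchell and Ramaswamy (Ref. 1) introduced Selective Orthonormalization, which weakens $q$ cuts until their normals have nonnegative inner products in the Hessian metric, and then recovered the center in $O(q\log q)$ Newton steps.

Their Theorem 5.2 states that the Atkinson–Vaidya algorithm with such batches takes $O(nL^2\log q)$ Newton steps in total. It rests on two assertions: that a potential function still grows by a constant at each stage, and that a lower bound on the determinant of the Hessian still holds. The proofs are deferred to Ref. 10, which we have not seen. Ioannou, Travaglione and Cheung (Ref. 11) later recorded a doubt about whether the argument of Ref. 2 survives central cuts, but gave no counterexample. We know of no earlier lower bound for this algorithm beyond the general $\Omega(nL)$.

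A central cut has slack zero when it is added, so its reference slack must be chosen by a rule, and Ref. 1 does not give one. We treat the two natural kinds of rule.

The *late rule* uses the slack at the new center. For this rule we determine the worst-case number of oracle calls. It is $\Theta(qnL^2)$ for every $1\le q\le n$, when $L$ is at least a constant multiple of $\log n$. The potential does grow, but the determinant bound fails, and the system can hold $\Theta(qnL)$ rows. The test that stops the algorithm at $O(nL)$ rows therefore gives wrong answers once $q$ exceeds a constant. The batches in the lower bound are exactly orthonormal, so Selective Orthonormalization does not weaken them. On these examples the algorithm is slower, by a factor $\Omega(q)$, than the guarantee it would have if it kept only one cut from each batch.

An *early rule* uses at most a constant times the width of the old Dikin ellipsoid. The slack at the restart point of Ref. 1 is an example. For these rules, with the oldest eligible cut deleted first, we construct an infinite run.

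Both examples use the fact that orthonormality is measured at the *old* center. If one nearby constraint dominates the Hessian in the direction of the mean normal, then $p$ orthonormal cuts can move the center by about $p$ Dikin radii. Seen from there, they act like $p$ copies of one cut. It is well known that repeated constraints push the analytic center toward the boundary, and Ref. 12 uses this effect for lower bounds on path following. The potential and the determinant argument in our upper bound come from Ref. 2.

We state the algorithm in §2. The upper bound for the late rule is proved in §3 and the matching lower bound in §4. Other rules are the subject of §5, and §6 lists what remains open.

## 2 Preliminaries

Throughout, $n\ge4$, $L\ge\log_2 n$ is an integer, and $R:=2^L$. The current system $Ax\ge b$ has $m$ rows $a_i^Tx\ge b_i$, among them the $2n$ rows of the box $[-R,R]^n$. With $s=Ax-b$ and $S=\operatorname{diag}(s)$, put

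$$F(x):=-\sum_i\ln s_i,\qquad H:=A^TS^{-2}A,\qquad \|v\|_H:=\sqrt{v^TH^{-1}v}=\max\{v^Td: d^THd\le1\}.$$

The Euclidean norm is $\|\cdot\|$, and $e$ is the vector of ones. The *leverage* of row $i$ is $\sigma_i:=\|a_i\|_H^2/s_i^2$. It is at most 1, so $\|a_i\|_H\le s_i$.

Fix a constant $0<\theta\le0.01$. As in Ref. 1, an interior point $z$ is an *approximate center* if it comes with a vector $y$ such that $A^Ty=0$ and $\|e-Sy\|\le\theta$. Then $\lambda(z):=\|\nabla F(z)\|_H\le\theta$, and the matrix $H_0:=A^T\operatorname{diag}(y)S^{-1}A$ satisfies $0.99H\preceq H_0\preceq1.01H$.

A *batch* is a set of cuts $v_i^T(x-z)\ge0$. It is *orthonormal* if $v_i^TH_0^{-1}v_j=0$ for $i\ne j$. Nothing below depends on the scaling of the rows, so we do not normalize them. Selective Orthonormalization only rescales a batch in which all the products $v_i^TH_0^{-1}v_j$ are nonnegative.

Each row has a reference slack $\kappa_i$, and it is *flagged* if $s_i(z)>2\kappa_i$. The box rows have $\kappa_i=R$ and are never flagged. The algorithm starts from the box with $z=0$ and repeats the following iteration.

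**Multiple Cut Atkinson–Vaidya Algorithm**

**Case 1.1:** If some flagged row has $\sigma_i<0.04$, delete one such row and move to an approximate center.

**Case 1.2:** Otherwise, if some row is flagged, set $\kappa_i:=s_i(z)$ for one such row.

**Case 2:** Otherwise, call the oracle. If $z\in C$, STOP. If not, add its batch of at most $q$ linearly independent cuts, selectively orthonormalized. Move to an approximate center $z'$ and give the new cuts reference slacks.

The *late rule* is $\kappa_i:=s_i(z')$. An *early rule with constant $\gamma$* is any rule with $0<\kappa_i\le\gamma\|v_i\|_{H_0}$. An occurrence of Case 2 is a *call*. After Case 1.2 has occurred, only Case 1.2 can occur until the next call.

An *implementation* is any deterministic way of choosing the rows and the approximate centers. The answers of the oracle must be valid for $C$ and may depend on the history of the run.

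Infeasibility is reported by tests of two kinds, made at the start of an iteration:

$$\text{(T1)}\quad s_i(z)<\frac{\|a_i\|}{mR}\ \text{ for some } i,\qquad\qquad\text{(T2)}\quad m\ge\nu nL\ \text{ for a constant }\nu.$$

Test (T1) is sound. Every feasible $x$ satisfies $y_is_i(x)\le y^Ts(z)\le1.01m$, and a ball of radius $1/R$ contains a point with $s_i(x)\ge2\|a_i\|/R$. A test can only cut a run short, so we construct our examples with the tests switched off.

**Lemma 2.1** *(Ref. 13, Theorems 4.1.7 and 4.1.13.) Let $z$ be an interior point of a bounded polytope with analytic center $\hat z$, and let $\lambda=\lambda(z)$.*

*(i) If $z+d$ is interior and $\Delta^2=d^TH(z)d$, then $F(z+d)\ge F(z)-\lambda\Delta+\Delta-\ln(1+\Delta)$.*

*(ii) If $\lambda<1$, then $F(z)-F(\hat z)\le-\lambda-\ln(1-\lambda)$ and $|s_i(\hat z)/s_i(z)-1|\le\lambda/(1-\lambda)$ for all $i$.*

In particular, if $\lambda\le0.012$, then the slacks and the norms $\|\cdot\|_H$ at $z$ and $\hat z$ agree within a factor $1.013$. The leverages agree within a factor $1.06$.

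**Lemma 2.2** *Let $p$ cuts be added through an approximate center $z$, and let $z'=z+d$ be an approximate center of the new system. For the old rows put $t_j:=s_j(z')/s_j(z)$ and $E:=\sum_j(t_j-1)^2/t_j$. Let $F$ be the old barrier. Then:*

*(i) $0.9p\le E\le1.1p$.*

*(ii) $F(z')-F(z)\ge0.08$.*

*(iii) If $p=1$, then $1/3\le t_j\le3$ for all $j$, and the new cut has leverage at least $1/5$ at $z'$.*

**Proof:** Let $F^+$ and $H^+$ refer to the new system. Direct calculation gives $E-p=\nabla F^+(z')^Td-\nabla F(z)^Td$. Since $t_j+1/t_j\le E+2$, we have

$$\Delta^2:=d^TH(z)d=\sum_j(t_j-1)^2\le E(E+2),\qquad d^TH^+(z')d\le p+E(E+2).\tag{1}$$

Hence $|E-p|\le\theta(2E+2+\sqrt p)$, which gives (i).

If $\Delta\le1/2$, then $E\le\Delta^2/(1-\Delta)\le1/2$, contrary to (i). So $\Delta>1/2$, and Lemma 2.1(i) gives (ii).

For $p=1$ we have $t_j+1/t_j\le3.1$. The new cut has slack $v^Td$ at $z'$, so its leverage is at least $1/(d^TH^+(z')d)$. By (1) this is at least $1/5$. $\square$

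**Lemma 2.3** *Let $I$ be a set of rows with slacks at most $\bar s$, and let $\bar a$ be the mean of their normals. Then $\|\bar a\|_H\le\bar s/\sqrt{|I|}$. Consequently, for $j\in I$,*

$$\|a_j\|_H\le\bar s/\sqrt{|I|}+\max_{i\in I}\|a_i-a_j\|_H.$$

**Proof:** If $d^THd\le1$, then $\sum_{i\in I}|a_i^Td|/s_i\le\sqrt{|I|}$ by the Cauchy–Schwarz inequality. The second claim follows from the triangle inequality. $\square$

The last lemma of this section spreads any cut into an orthonormal batch.

**Lemma 2.4** *Let $g\ne0$, and let $Z\subseteq\mathbb R^n$ be a subspace of dimension at least $p+1$. There are $\xi_1,\dots,\xi_p\in Z$ such that the normals $g+\xi_i$ form an orthonormal batch at $z$, and*

$$\sum_i\xi_i=0,\qquad\xi_i^Tz=0,\qquad\sum_i\xi_i\xi_i^T\preceq p\,\|g\|_{H_0}^2H_0.$$

**Proof:** The conditions $\xi^Tz=\xi^TH_0^{-1}g=0$ define a subspace of $Z$ of dimension at least $p-1$. In it, take the vertices of a centered regular simplex whose Gram matrix, in the inner product $H_0^{-1}$, is $\|g\|_{H_0}^2(pI-ee^T)$. The vectors $g+\xi_i$ then have Gram matrix $p\|g\|_{H_0}^2I$. The last inequality holds because the first Gram matrix has no eigenvalue above $p\|g\|_{H_0}^2$. $\square$

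## 3 An Upper Bound For The Late Rule

In this section and the next, the algorithm uses the late rule. The potential of Ref. 2 is

$$\Psi:=\sum_i\ln\frac{\kappa_i}{s_i(z)},$$

and it starts at zero.

**Lemma 3.1** *Every iteration that does not stop increases $\Psi$ by at least $0.08$.*

**Proof:** In Case 2 the new terms vanish at $z'$, and Lemma 2.2(ii) applies. In Case 1.2 the gain exceeds $\ln2$.

In Case 1.1, removing the flagged row gains more than $\ln2$. The remaining system has $\lambda(z)\le(0.01+0.2)/\sqrt{0.96}<0.22$. By Lemma 2.1(ii), recentering loses less than $0.03$. $\square$

A batch can move the center far away, and later deletions can bring it back before any reference slack is reset. To allow for this, the determinant argument uses a second set of reference values.

**Lemma 3.2** *At any call at which (T1) does not hold, $m=O(qnL)$.*

**Proof:** Give the box rows the value $\bar\kappa_i=R$. Update the values $\bar\kappa_i$ of the cuts on two kinds of occasion.

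(a) At the start of a call, set $\bar\kappa_i:=\kappa_i$ for every row with $\kappa_i>\bar\kappa_i$.

(b) After recentering in Case 2, set $\bar\kappa_i:=s_i(z')$ for every new row and for every old row with $s_i(z')>4\bar\kappa_i$.

Let $M:=\sum_ja_ja_j^T/\bar\kappa_j^2$, summed over all rows present just after an occasion. We claim that each row updated on that occasion satisfies

$$a_i^TM^{-1}a_i\ge\frac{\bar\kappa_i^2}{100q}.\tag{2}$$

After (a), every row has $s_j(z)\le2\bar\kappa_j$, so $M\preceq4H(z)$. An updated row has been reset in Case 1.2 at the present point and with the present system. Thus $\bar\kappa_i=s_i(z)$ and $\sigma_i\ge0.04$, which gives (2).

After (b), every old row has $\bar\kappa_j^2\ge s_j(z)s_j(z')/8$. For a batch of $p$ cuts and $d=z'-z$, Lemma 2.2 gives $d^TMd\le p+8E\le10q$. An updated row has $s_i(z)\le s_i(z')/2$, so $a_i^Td\ge\bar\kappa_i/2$. This gives (2) again.

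Now consider a call, just after (a). Order the cuts present by the time of their last update. Let $M_k$ be the part of $M$ that comes from the box and the first $k$ cuts. When cut $k$ was last updated, the preceding cuts were present with their current values of $\bar\kappa$. So (2) implies

$$\det M_k\ge\Big(1+\frac1{100q}\Big)\det M_{k-1}.$$

We have $M_0=2R^{-2}I$. Since (T1) does not hold, $M_{m-2n}\preceq4H\preceq4m^3R^2I$. Therefore $m-2n\le200qn\ln(2m^3R^4)$. As $q\le n\le R$, this gives $m=O(qnL)$. $\square$

**Theorem 3.1** *With the late rule and with (T1) as its only test, the algorithm is correct. It holds $O(qnL)$ rows, stops within $O(qnL^2)$ iterations, and can be implemented with $O(qnL^2\log(q+1))$ Newton steps.*

**Proof:** The bound on $m$ follows from Lemma 3.2. Every row has $\kappa_i\le2\sqrt nR\|a_i\|$. So, while (T1) does not hold,

$$\Psi\le m\ln(2\sqrt n\,mR^2)=O(qnL^2).$$

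Lemma 3.1 now bounds the number of iterations.

Every cut is either deleted in an iteration of its own or present at the end, so $O(qnL^2)$ cuts are added in total. By Theorem 4.2 of Ref. 1, recentering after $p$ selectively orthonormalized central cuts takes $O(p\log(p+1))$ Newton steps. After a deletion $\lambda<0.22$, and $O(1)$ steps suffice. $\square$

## 4 A Matching Lower Bound

The oracle works in $\lfloor n/4\rfloor$ coordinate planes. In each it accumulates $\Omega(qL)$ cuts that pass through a corner of the box and are never flagged. These cuts resist any motion toward the corner, and halving the distance to it then costs $\Omega(qL)$ calls.

### 4.1 Caps, Rays and Walls

Split the coordinates into $\lfloor n/4\rfloor$ pairs, called *planes*, and a remainder $u\in\mathbb R^{n'}$ with $n'\ge n/2$. Translate each plane so that its box is $0\le x_1,x_2\le2R$, and write

$$r:=x_1+x_2,\qquad\tau:=x_1/r.$$

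Each answer of the oracle concerns one plane. If the query point has coordinates $(r_0,\tau_0)$ there, the answer is one of the following.

- A *cap* at *level* $r_0$ is the single cut $r\le r_0$.
- A left or right *ray* at *position* $\tau_0$ is the single cut $\pm(x_1-\tau_0r)\ge0$, with the plus sign for left. Its slack is $r|\tau-\tau_0|$ and its *weight* is 1.
- A left or right *wall* of weight $p$ at position $\tau_0$ is the batch
$$\pm(x_1-\tau_0r)+\xi_i^Tu\ge0,\qquad i=1,\dots,p.$$
It is obtained by applying Lemma 2.4 to the normal $g$ of the ray, with $Z$ a subspace of the $u$-space.

The box rows $x_1\ge0$ and $x_2\ge0$ count as rays at positions 0 and 1. Let the rays and walls present in a plane have positions $\tau_i$, weights $\omega_i$, and total weight $W$. Let the caps present have levels $\rho_j$. Define

$$f_{\rm left}(\tau):=\sum_{\rm left}\frac{\omega_i}{\tau-\tau_i},\qquad f_{\rm right}(\tau):=\sum_{\rm right}\frac{\omega_i}{\tau_i-\tau},\qquad f_{\rm cap}(r):=\sum_j\frac1{\rho_j-r}.$$

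The run begins by *opening* each plane in turn. To open a plane, the oracle returns caps until it has returned one at a level $\rho\le R/(1000n)$. This is the *base cap* of the plane. A cap is *low* if its level is at most $\rho$, and *high* otherwise.

**Lemma 4.1** *Every cap of the opening has level at least $R/(4000n)$. The base cap is not flagged before the next cut in its plane. For $r\le\rho$, the high caps contribute at most $2.2/\rho$ to $f_{\rm cap}(r)$.*

**Proof:** While a plane has received only caps, it is a separate factor of the polytope. Its exact center has $x_1=x_2$ and

$$\frac2r-\frac2{4R-r}=f_{\rm cap}(r).$$

Deleting a cap increases this $r$. So, until the next cut in the plane, the latest cap has slack at most $1.03$ times its reference slack. By Lemma 2.2(iii), the iterate's $r$ also stays above a quarter of that cap's level. This proves the first two claims.

At the call that returns the base cap, one of $x_1,x_2$ is at least $\rho/2$. The corresponding equation of $A^Ty=0$ shows that the multipliers of the caps sum to at most $2.02/\rho$. The last claim follows. $\square$

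We will maintain the following condition.

> **(C)** No row of a wall has been deleted, and every opened plane has a low cap.

**Lemma 4.2** *Assume (C). In each opened plane, define $\hat r$ and $\hat\tau$ by*

$$W/\hat r=f_{\rm cap}(\hat r),\qquad f_{\rm left}(\hat\tau)=f_{\rm right}(\hat\tau).\tag{3}$$

*At the current iterate, the slacks of the caps, rays, wall rows and bounds on $u$ are within a factor $1.013$ of their values at $(\hat r,\hat\tau)$ and $u=0$. Consequently, at the iterate, each of the following holds within a factor $1.03$:*

$$f_{\rm left}(\tau)\approx f_{\rm right}(\tau),\qquad W/r\approx f_{\rm cap}(r),\qquad\text{slack of a row of wall } i\ \approx\ r|\tau-\tau_i|.\tag{4}$$

**Proof:** Omit the rows $x_1,x_2\le2R$ of the opened planes. The polytope stays bounded. The omitted rows have slacks at least $R$, while the parallel rows $x_1,x_2\ge0$ have slacks at most $R/(1000n)$. So the omitted Hessian is at most $10^{-6}$ times the remaining one, and the omitted gradient has norm at most $10^{-3}$ in the remaining metric. The iterate therefore has $\lambda\le0.012$ for the reduced system.

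Since $\sum_i\xi_i=0$ in every wall, the reduced barrier has zero gradient in $u$ whenever $u=0$. On $u=0$, an opened plane contributes

$$-W\ln r-\sum_j\ln(\rho_j-r)-\sum_i\omega_i\ln|\tau-\tau_i|.$$

So the reduced center has $u=0$ and satisfies (3), and Lemma 2.1 gives the first claim.

For (4), note that $r$ is a sum of two slacks, and that for a wall, $r|\tau-\tau_i|$ is the mean of its slacks. $\square$

The deletion rule itself keeps single cuts sparse.

**Lemma 4.3** *At any call, the slacks of the caps of a plane satisfy*

$$\sum_j\frac1{s_j}\le\frac{600}{\min_js_j}.$$

*The same holds for the rays on one side that were returned by the oracle, provided that the base cap has been present, with slack at most $\rho/100$, ever since the first of them was returned.*

**Proof:** It suffices to show that, for any $\delta>0$, the set $I$ of these rows with slack in $[\delta,2\delta]$ has at most 300 elements.

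Let $j\in I$ be the row whose reference slack was set last. It is not flagged, so $\delta\le2\kappa_j$. Consider the moment when $\kappa_j$ was set. All rows of $I$ were then present, and $s_j=\kappa_j$. Also $\sigma_j\ge0.04$, by the definition of Case 1.2 or by Lemma 2.2(iii).

For caps, at that moment $a_i=a_j$ and $s_i\le\kappa_j+\delta\le3\kappa_j$.

For rays, $|\tau_i-\tau_j|\le\delta/(0.99\rho)$, so at that moment $s_i\le3.03\kappa_j$. Also, $a_i-a_j$ is $\pm(\tau_i-\tau_j)$ times the normal of the base cap. Hence $\|a_i-a_j\|_H\le0.021\kappa_j$.

In both cases Lemma 2.3 gives $0.2\le3.03/\sqrt{|I|}+0.021$, so $|I|\le300$. $\square$

**Lemma 4.4** *Assume (C), and let $\rho_{\min}$ be the lowest level returned so far in an opened plane. At any call, $r\ge\rho_{\min}\exp(-660/W)$.*

**Proof:** By (4) and Lemma 4.3, some cap has slack at most $660r/W$. Its level is at least $\rho_{\min}$. $\square$

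After the opening there are $\ell:=\lfloor c_0L\rfloor$ *rounds*, where $c_0>0$ is an absolute constant fixed in §4.4. In every round, each plane takes one *turn*. Put $\Lambda:=2000$ and $G:=64\Lambda$. We use the construction of §4.2 if $q<8\Lambda^2$, and that of §4.3 otherwise.

### 4.2 Single Cuts

Let $\rho'$ be the level of the latest cap of a plane at the start of its turn. The oracle returns one left ray. It then returns caps until one of them has level at most $\rho'/2$.

**Lemma 4.5** *No ray is ever flagged, and neither is the latest cap of a plane. In round $k$, all levels are at least $8^{-k}\rho$, the new ray has position at most $1-10^{-k}$, and each turn takes at least $k/1000$ calls.*

**Proof:** We use induction on the iterations. We may assume that no ray and no latest cap has yet been deleted, so (C) holds.

Between two consecutive caps of a plane, $W$ can only grow and caps can only be deleted. By (3), $\hat r$ does not decrease. So the latest cap is not flagged. As in Lemma 4.1, each level is at least a quarter of the previous one. This gives the bound $8^{-k}\rho$.

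Consider the ray of round $k$, at position $\tau_0=1-\Delta$. When the cap at level $\rho'$ was returned, the weight was $k+1$. The other caps therefore contribute at most $1.1(k+1)/\rho'$ to $f_{\rm cap}$ below that level, by Lemma 4.1 if $k=1$ and by (4) otherwise. Just after the ray is added, (3) gives

$$\frac{k+2}{\hat r}\le\frac{1.1(k+1)}{\rho'}+\frac1{\rho'-\hat r},\qquad\frac1{\hat\tau-\tau_0}\le\frac1{1-\hat\tau}.$$

Hence $\hat r>0.6\rho'$ and $\hat\tau-\tau_0\ge\Delta/2$. The reference slack of the ray satisfies $\kappa\ge0.29\rho'\Delta$.

Until the next ray, $\hat\tau$ is unchanged and $\hat r<\rho'$, so the slack is at most $(1.03/0.6)\kappa<2\kappa$. From then on $r<\rho'/2$, so the slack is at most $\rho'\Delta/2<2\kappa$. The ray is therefore never flagged.

By Lemma 2.2(iii), adding the ray reduces $1-\tau=x_2/r$ by a factor of at most 9. Since $\hat\tau$ then stays fixed, the next value of $\Delta$ is at least $\Delta/10$. The first value exceeds $0.4$.

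Finally, Lemma 4.4 shows that halving the level takes at least $(k+2)(\ln2)/660$ caps. $\square$

### 4.3 Orthonormal Batches

Let $k_0\ge2$ be the largest integer with $\Lambda^{k_0}\le q/8$. In round $k$, each plane receives a wall of weight

$$p_k:=\Lambda^{\min\{k,k_0\}}.$$

The first wall is a left wall. The sides alternate up to round $k_0$, and all later walls are on the side of wall $k_0$.

We describe a turn that adds a left wall, the other case being symmetric. Put $p:=p_k/\Lambda$. If $k\ge2$, the latest right wall has weight $p$, and we let $\beta$ be its position. If $k=1$, we let $\beta=1$, the position of the box ray of weight $p=1$.

- In round 1, the oracle returns the wall at once.
- In a later round, let $D$ be the value of $\beta-\tau$ at the first call of the turn. The oracle returns left rays while $\beta-\tau>D/4$. At the first call with $\beta-\tau\le D/4$, it returns the wall.

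The wall ends the turn. Let $w_k$ be its distance from $\beta$, and put $w_0:=1$.

After round $\ell$ comes the *descent*. In each plane in turn, the oracle returns caps until it is called at a point with $r\le\rho/R$.

**Lemma 4.6** *Assume (C). If a plane has a wall and only one low cap, then that cap has slack at most $\rho/100$ and leverage at least $1/2$.*

**Proof:** Let $s$ be its slack. Since $W\ge\Lambda$, equation (4) and Lemma 4.1 give

$$r/s\ge W/1.03-2.2\ge W/2.$$

This proves the first claim.

Let $d$ equal $(x_1,x_2)$ in this plane and zero elsewhere. By (4), every ray and wall row of the plane has $|a_i^Td|\le1.03s_i$. The high caps and the upper box rows contribute less than 6 to $d^THd$. So

$$d^THd\le(r/s)^2+1.1W+6\le2(r/s)^2,$$

and the leverage is at least $1/2$. $\square$

During the rounds the base cap is the only low cap. So, under (C), a plane with a wall has $0.99\rho\le r<\rho$, and Lemma 4.3 applies to its rays.

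**Lemma 4.7** *As long as (C) holds, the turn of a plane in round $k$ has the following properties.*

*(i) $w_{k-1}/G\le w_k\le w_{k-1}$.*

*(ii) After the wall is added, and until the next cut in this plane, $\tau$ is at distance at least $0.99w_k$ from the new wall and at least $w_k/(4\Lambda)$ from $\beta$.*

*(iii) At the call that returns the wall, $\tau$ is at distance at least $w_{k-1}/G$ from all earlier walls, and $\|g\|_H\le4000\Lambda\,\rho w_{k-1}/p_k$.*

**Proof:** Consider a call of the turn, at position $\tau_0$, and put $\Delta:=\beta-\tau_0$. All right rays and walls present have positions at least $\beta$. We claim that

$$p\le(\beta-\tau)f_{\rm right}(\tau)\le2p\qquad\text{for }\tau_0\le\tau<\beta,\tag{5}$$

also after any deletions. The lower bound is clear, and so is the case $k=1$. For $k\ge2$, at $\tau=\tau_0$ the walls contribute at most $1.01p$, the box ray at most 1, and the other rays at most 600 by Lemma 4.3. The sum is at most $2p$ because $p\ge\Lambda$. Each term is nonincreasing in $\tau$, so (5) follows.

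By (4) and (5), at this call

$$f_{\rm left}(\tau_0)\le2.06p/\Delta.\tag{6}$$

Let $\omega$ be the weight of the answer. Take a later iterate, before any further cut in this plane. If $\beta-\tau\le\Delta/2$, then

$$\frac p{\beta-\tau}\le1.03\Big(\frac{2.06p}{\Delta}+\frac{2\omega}{\Delta}\Big).$$

Thus in every case

$$\beta-\tau\ge\frac{\Delta}{3(1+\omega/p)}.\tag{7}$$

For the wall we have $\omega=\Lambda p$ and $\Delta=w_k$, so (7) gives $\beta-\tau\ge w_k/(4\Lambda)$. Also, (4) and (5) give

$$\frac{\Lambda p}{\tau-\tau_0}\le\frac{2.06p}{\beta-\tau},$$

so $\tau-\tau_0\ge0.99w_k$. This proves (ii).

For $k=1$ we have $\hat\tau=1/2$ at the call, and (i) follows. Let $k\ge2$. Part (ii) for the previous round gives $w_{k-1}/(4\Lambda)\le D\le w_{k-1}$. By (7), a ray reduces $\beta-\tau$ by a factor of at most 4. Hence $D/16\le w_k\le D/4$, which proves (i). At the call that returns the wall, the earlier right walls are at distance at least $w_k$, and the earlier left walls at distance at least $3D/4$. This is the first claim of (iii).

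Suppose a left ray lies at distance $\delta$ from $\tau$ at that call. Its normal has $H$-norm at most $r\delta$. It differs from $g$ by $\delta$ times the gradient of $r$, whose $H$-norm is at most $x_1+x_2=r$. So $\|g\|_H\le2\rho\delta$.

For $k=1$, use the box ray, with $\delta\le1$. For $k\ge2$, equations (4) and (5) give $f_{\rm left}(\tau)\ge0.9p/w_k$. By (6), the cuts present at the start of the turn contribute at most $2.06p/D\le0.55p/w_k$. The new rays therefore contribute at least $0.35p/w_k$. Lemma 4.3 now provides a left ray with $\delta\le2000w_k/p$, and (iii) follows. $\square$

**Lemma 4.8** *Condition (C) holds throughout the rounds and the descent.*

**Proof:** Suppose that it has held so far. The last low cap of a plane cannot be deleted, by Lemmas 4.1 and 4.6.

By (4) and Lemma 4.7(ii), a row of wall $k$ has reference slack at least $0.99^2\rho w_k/1.03>0.9\rho w_k$. At every later iterate $r<\rho$, and $\tau$ lies between that wall and the position $\beta$ of its turn. The slack is thus at most $1.03\rho w_k$, and the row is not flagged. $\square$

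All the walls share the coordinates $u$, and we must show that they do not squeeze the polytope in these coordinates. This is where the factor $1/p_k$ in Lemma 4.7(iii) is needed. The $K_i$ below are absolute constants, each at least 1.

**Lemma 4.9** *The subspaces $Z$ can be chosen so that every wall has $\|\xi_i\|^2\le K_2\exp(2K_3\ell)$.*

**Proof:** During round $k$, define the $n'\times n'$ matrix

$$U:=R^{-2}I+\sum_{\text{walls}}\ \frac{\sum_i\xi_i\xi_i^T}{(\rho w_{k-1})^2},$$

where $\rho$ and $w_{k-1}$ are those of the plane of the wall.

Consider a call that returns a wall. By Lemma 4.7, in each plane $\tau$ is at distance at least $w_{k-1}/G^2$ from every existing wall. By Lemma 4.2, the $u$-block of $H_0$ is then at most $K_1U$. Lemmas 2.4 and 4.7(iii) show that the term $X$ which the new wall adds to $U$ satisfies

$$X\preceq(K_2/p_k)\,U.\tag{8}$$

Since $X$ has rank at most $p_k$, adding it raises $\ln\det U$ by at most $K_2$.

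There are at most $n'$ walls in a round. By Lemma 4.7(i), passing to the next round raises $\ln\det U$ by at most $2n'\ln G$. So throughout round $k$,

$$\ln\det(R^2U)\le K_3n'k,\qquad R^2U\succeq I.$$

Hence at least half of the eigenvalues of $U$ are at most $R^{-2}\exp(2K_3k)$.

For each new wall, take $Z$ to be the span of the corresponding eigenvectors. Its dimension is at least $n/4\ge p_k+1$. For $\xi_i\in Z$, inequality (8) gives

$$\|\xi_i\|^4\le K_2\rho^2\,\xi_i^TU\xi_i\le K_2\exp(2K_3k)\|\xi_i\|^2.\qquad\square$$

### 4.4 The Number Of Oracle Calls

**Theorem 4.1** *There are absolute constants $c,K_0>0$ with the following property. Let $n\ge4$, $1\le q\le n$ and $L\ge K_0\ln n$. For every implementation with the late rule, there are a ball $C$ of radius $2^{-L}$ and valid answers, each an orthonormal batch of at most $q$ cuts, such that the algorithm makes at least $cqnL^2$ calls, and comes to hold at least $cqnL$ rows, before it finds a point of $C$.*

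**Proof:** Choose $c_0$ so that $(G\exp K_3)^{c_0}=\sqrt2$. We first show that, at any moment of either construction, some ball of radius $1/R$ strictly satisfies the box rows and all cuts returned so far, including the deleted ones.

Every cap has level at least $1/(4000n)$. In each plane, there is also an interval of values of $\tau$, of length at least $G^{-\ell}$, on the feasible side of every ray and wall position. In §4.2 this follows from Lemma 4.5. In §4.3, for a left turn, the interval is $[\beta-D/4,\beta]$ while rays are being returned and $[\beta-w_k,\beta]$ afterwards, and these intervals are nested.

Take the point with $u=0$ that has, in each plane, $r=1/(8000n)$ and $\tau$ at the midpoint of this interval. Every row has slack at least $G^{-\ell}/(16000n)$ there. By Lemma 4.9, every normal has Euclidean norm at most $2\sqrt{K_2}\exp(K_3\ell)$. The ball of radius $1/R$ about the point is therefore strictly feasible once

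$$2^{L/2}>32000\sqrt{K_2}\,n.$$

This holds if $K_0$ is large. The ball contains no query point, since each query point lies on one of the cuts.

Thus every finite part of the construction is a valid run for some ball. Theorem 3.1 bounds the length of such a run, so the construction comes to an end. Let $C$ be the ball at that time.

If $q<8\Lambda^2$, Lemma 4.5 shows that each plane holds $\ell$ rays and has used $\Omega(\ell^2)$ calls. This proves the theorem in that case.

Otherwise, for large $K_0$ we have $\ell\ge2k_0$, because $k_0\le\ln n$. By Lemma 4.8, each plane holds

$$W_0:=\sum_{k\le\ell}p_k\ge\frac{\ell q}{16\Lambda}$$

wall rows throughout the descent. If its descent uses $T$ caps, Lemma 4.4 gives $\exp(-660(T+1)/W_0)\le1/R$. Hence

$$T+1\ge W_0L(\ln2)/660=\Omega(qL^2).$$

Summing over the $\lfloor n/4\rfloor$ planes completes the proof. $\square$

**Corollary 4.1** *Assume the late rule and the hypotheses of Theorem 4.1.*

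*(i) With any sound stopping test, the worst case requires $\Omega(qnL^2)$ calls. With (T1), the worst-case number of calls is $\Theta(qnL^2)$.*

*(ii) If $q\ge\nu/c$, test (T2) can report infeasibility when $C$ contains a ball of radius $2^{-L}$.*

**Proof:** A sound test cannot stop the run of Theorem 4.1, while (T2) does stop it if $q\ge\nu/c$. The upper bound is Theorem 3.1. $\square$

By Lemma 4.3 of Ref. 1, the restart point used there has $y_is_i<1-\theta$ for each new cut, so it is never an approximate center. Each unsuccessful call thus costs at least one Newton step. Under the late rule, a correct version of the algorithm of Ref. 1 therefore takes $\Omega(qnL^2)$ Newton steps in the worst case, and not $O(nL^2\log q)$.

## 5 Implications For Other Reference Slacks

The walls of §4 survive because they are never flagged. One might try to avoid this by making the initial reference slacks small. We show that a batch can then erase the previous batch before it is itself thinned out.

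### 5.1 Early Rules

Fix an early rule with constant $\gamma$, and suppose that Case 1.1 deletes the oldest eligible row. The constants in $O(\cdot)$ depend only on $\gamma$. We take $p$ large in terms of $\gamma$, and $n$ large in terms of $p$.

Split the coordinates into $x_1,\dots,x_N$, translated to lie in $[0,2R]$, and two blocks $u^1,u^2\in\mathbb R^{p+1}$. Put $r:=\sum_ix_i$. The oracle first returns caps $r\le r_0$, until it has returned a *base cap* at a level $\rho\le R/100$.

From then on it alternates between batches of *types* 1 and 2. With $e_1,e_2$ the first two unit vectors, put

$$\varepsilon:=p^{-2/5},\qquad g_1:=e_1+\varepsilon e_2,\qquad g_2:=e_2+\varepsilon e_1.$$

A batch of type $\alpha$ is obtained from Lemma 2.4 with $g=g_\alpha$ and with $Z$ the $u^\alpha$-space. Its cuts are

$$g_\alpha^Tx-c_\alpha+\xi_i^Tu^\alpha\ge0,\quad i=1,\dots,p,\qquad\text{where }c_\alpha:=g_\alpha^Tz.$$

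Unless we say otherwise, quantities in this subsection are evaluated at the exact analytic center. Lemma 2.1 transfers bounds on slacks, norms and leverages to and from the iterate.

**Lemma 5.1** *As long as the latest cap is present, its slack $s$ and the slacks $s_j$ of all the caps satisfy*

$$\sum_j\frac{s^2}{s_j^2}+\frac{Ns^2}{r^2}+\frac{Ns^2}{(2RN-r)^2}\le5.\tag{9}$$

**Proof:** When all the cuts are caps, the $x_i$ are equal by symmetry, and the left side of (9) is the reciprocal of the leverage of the latest cap. By Lemma 2.2(iii), inequality (9) holds just after that cap is added. Let $r_1$ and $f_1$ be the values of $r$ and of $f:=\sum_j1/s_j$ at that time.

Every term of (9) is nonincreasing in $r$, and caps can only be deleted. So it suffices to show that $r\ge r_1$ from then on. Suppose that $r<r_1$. Then $f<f_1$. Since $g_1,g_2\ge0$, stationarity gives

$$\frac1{x_i}-\frac1{2R-x_i}\le f<f_1.$$

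Hence $x_i>r_1/N$ for every $i$, a contradiction. $\square$

While only caps have been returned, the latest one therefore has leverage at least $1/5$ and is not deleted. By (9), the next cap has at least half its level. So $\rho\ge R/200$.

Rescale $x$ so that $\rho=N$, and rescale $u^1,u^2$ so that their boxes are $[-1,1]^{p+1}$. The cases of the algorithm, the early rules and orthonormality are all invariant under this change. The upper bounds on the $x_i$ are now at least $200N$.

Call a batch of type $\alpha$ *good* if, at the iterate where it is returned, no cut of type $\alpha$ is present, $\|g_\alpha\|_H\le2$, and $c_\alpha\le p^{1/8}$. The $u^\alpha$-block of $H_0$ is then at most $3I$, so Lemma 2.4 gives

$$\sum_i\xi_i\xi_i^T\preceq O(p)\,I.\tag{10}$$

The cuts of a good batch have $H_0$-norm $\sqrt p\,\|g_\alpha\|_{H_0}$, so their initial reference slacks are $O(\sqrt p)$. Because of the box rows, $\|\xi\|_H\le\|\xi\|$ at all times for every $\xi$ in the $u$-space.

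Let $k_\alpha$ be the number of cuts of type $\alpha$ present. Let $\bar s_\alpha$ be their largest slack, and $Y_\alpha$ the sum of their reciprocal slacks. Put $t_\alpha:=g_\alpha^Tx-c_\alpha$.

**Lemma 5.2** *Suppose that the base cap is present, and that the cuts of each type come from a single good batch. Then the base cap is not eligible for deletion. If $k_\alpha=0$, then $x_\alpha\le5/4$. If $k_\alpha\ge1$, then $Y_\alpha\le2$ and*

$$x_\alpha\le3k_\alpha+p^{1/8},\qquad\max\{k_\alpha/2,\,t_\alpha\}\le\bar s_\alpha\le t_\alpha+O\Big(\sqrt{p\,(k_\alpha+p^{1/8})}\Big).\tag{11}$$

**Proof:** The coordinates $x_3,\dots,x_N$ have a common value $\bar x\le N/(N-2)$. Stationarity gives $0\le1/\bar x-f\le0.01$, so $f\ge0.9$. It also gives

$$f\le1/x_1+Y_1+\varepsilon Y_2\le f+0.01,\tag{12}$$

and the same with the indices exchanged. Since $\varepsilon\le0.1$, it follows that $1/x_\alpha+Y_\alpha\ge0.8$. This proves the claim for $k_\alpha=0$.

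Stationarity in $u^\alpha$ says that the vector $\sum_i\xi_i/s_i$ has entries $2u_l^\alpha/(1-(u_l^\alpha)^2)$. Summing the identities $1=(t_\alpha+\xi_i^Tu^\alpha)/s_i$ over the cuts of type $\alpha$, we obtain

$$k_\alpha\ge Y_\alpha t_\alpha+2\|u^\alpha\|^2.\tag{13}$$

Either $x_\alpha\le2.5$ or $Y_\alpha\ge0.4$. In the second case, $x_\alpha\le t_\alpha+c_\alpha\le2.5k_\alpha+p^{1/8}$. This proves the first bound in (11).

By (9), $s^2\le5N$. Since $x_1+x_2=O(p)$ and $N$ is large, we get $\bar x\ge0.9$. Then (12) gives $Y_\alpha\le2$. The lower bounds on $\bar s_\alpha$ follow from $\bar s_\alpha\ge k_\alpha/Y_\alpha$ and (13). Since $t_\alpha\ge-c_\alpha$, inequality (13) also gives $\|u^\alpha\|^2\le k_\alpha+c_\alpha$. With (10), this proves the upper bound.

Finally, use the direction with ones in coordinates $3,\dots,N$. It shows that the reciprocal leverage of the base cap is at most

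$$\sum_j\frac{s^2}{s_j^2}+\frac{2s^2}{(N-2)\bar x^2}\le18.$$

Its leverage at the iterate is therefore above $0.04$. $\square$

Say that a call is *ready for type 1* if the following conditions hold.

- The base cap is present, and a batch of type 1 returned now would be good.
- The cuts of type 2 come from a single good batch, there are at most $p^{0.55}$ of them, and their reference slacks are at most $p^{0.58}$.

Readiness for type 2 is defined symmetrically.

**Lemma 5.3** *If a call is ready for type 1 and returns a batch of type 1, then the next call is ready for type 2.*

**Proof:** Lemma 5.2 applies throughout, so the base cap stays.

*All cuts of type 2 are deleted first.* Suppose that the new batch is still complete and that $k_2\ge1$. Then $t_1$ is the arithmetic mean of the new slacks. It is at least their harmonic mean, so $t_1\ge p/Y_1\ge p/2$. By (11), $x_2=O(p^{0.55})$. Hence $x_1\ge p/3$ and

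$$\bar s_2\ge t_2\ge\varepsilon p/3-p^{1/8}\ge p^{0.6}/4.$$

The cut of type 2 with the largest slack is therefore flagged.

By (11) we have $\bar s_1=O(p)$, so Lemma 2.3 gives $\|g_1\|_H=O(\sqrt p)$. Also $\|e_2\|_H\le x_2$. Since $g_2=\varepsilon g_1+(1-\varepsilon^2)e_2$, every normal of type 2 has $H$-norm $O(p^{0.55})$, using (10). The flagged cut thus has leverage $O(p^{-0.1})$ and is eligible for deletion.

So Case 1.1 occurs, and it deletes a row older than the new batch. This continues until $k_2=0$. From then on $x_2\le5/4$.

*The new batch is then thinned out.* Consider the first iterate at which Case 1.1 does not apply. The next call is made at this point and with these rows. No reference slack has yet been reset in this stage.

Suppose that $k_1>100$, and take the cut of type 1 with the largest slack at the iterate. It is not eligible for deletion. So either it is not flagged, or Lemma 2.3 and (10) give

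$$0.2\le0.1+O(\sqrt p)/\bar s_1.$$

In both cases $\bar s_1=O(\sqrt p)$. If instead $1\le k_1\le100$, then (11) gives $\bar s_1=O(p^{9/16})$.

In all cases, Lemma 5.2 now gives $k_1=O(\sqrt p)$ and $x_1=O(\sqrt p)$. After any resets, the reference slacks of type 1 are $O(p^{9/16})$.

Next we show that $\|e_1\|_H=O(p^{1/3})$. If $k_1\le p^{1/3}$, this follows from $\|e_1\|_H\le x_1$ and Lemma 5.2. Otherwise $k_1>100$. Write $g_1$ as the mean of the remaining normals minus the mean of the remaining $\xi_i$. By Lemma 2.3 and (10), both means have $H$-norm $O(\sqrt{p/k_1})=O(p^{1/3})$. Since $e_1=g_1-\varepsilon e_2$, the claim follows.

Consequently

$$\|g_2\|_H\le\tfrac54+O(p^{-1/15}),\qquad g_2^Tx\le\tfrac54+O(p^{1/10}).$$

For large $p$, all the conditions for readiness hold. $\square$

**Theorem 5.1** *For every $\gamma>0$ there are $p$ and $n_0$ with the following property. Let $n\ge n_0$, $q\ge p$ and $L\ge\log_2n$. Consider any implementation that uses an early rule with constant $\gamma$ and deletes the oldest eligible row first. Then there are a ball $C$ of radius $2^{-L}$ and valid answers, each an orthonormal batch of at most $p$ cuts, for which no point of $C$ is ever queried. The algorithm thus runs forever or wrongly reports infeasibility.*

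**Proof:** By Lemma 5.2, the first call after the base cap is ready for type 1. Lemma 5.3 and its mirror image show that every batch is good.

In the scaled coordinates, take the point with $x_1=x_2=p$, with $x_i=1/2$ for $i\ge3$, and with $u^1=u^2=0$. Every cut of a good batch has slack at least $p-p^{1/8}$ there, and its normal has length $O(\sqrt p)$. So the ball of radius $1/4$ about this point strictly satisfies all these cuts. It also strictly satisfies the caps and the box rows. In the original coordinates it contains a ball of radius $R/(800n)$, which is at least $1/R$ for $n\ge800$.

If no base cap is ever reached, the run consists of infinitely many caps above the level $R/100$. The same ball, defined with $\rho=R/100$, then serves. $\square$

### 5.2 Arbitrary Rules

The proof of Theorem 5.2 in Ref. 1 concludes that $O(nL^2)$ cuts are added in total. For a correct algorithm, this cannot hold under any rule when $q/L$ is large. The argument is the standard bisection oracle of Ref. 3, with batches that are acute but not orthonormal.

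**Theorem 5.2** *For any rule for the reference slacks, any implementation and any $q\le n$, there are a ball $C$ of radius $2^{-L}$ and valid answers for which $qnL$ cuts are added before a point of $C$ is found.*

**Proof:** Maintain a box $Q$, initially $[-R,R]^n$, and take the coordinates in cyclic order. At a call with coordinate $j$, replace $Q$ by an outer quarter of $Q$ along that coordinate, chosen to lie strictly on one side of $z_j$.

Return $q$ linearly independent normals close to the corresponding signed unit vector. If they are close enough, their cuts hold strictly on $Q$ and their inner products are positive, so Selective Orthonormalization only rescales them. After $nL$ calls, every side of $Q$ has length $2/R$. $\square$

## 6 Conclusions

When reference slacks are taken after recentering, and $L$ is at least a constant multiple of $\log n$, the multiple cut Atkinson–Vaidya algorithm makes $\Theta(qnL^2)$ oracle calls in the worst case. The factor $q$ arises with exactly orthonormal batches and for every choice of approximate centers, so a faster recentering procedure cannot remove it. The recentering bound of Ref. 1 is unaffected, and we have used it in Theorem 3.1.

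Our constants are large, and the examples say nothing about typical performance with small batches. A factor $\log q$ remains between our bounds on Newton steps. We have not treated the original algorithm with shallow cuts, and Theorem 5.1 uses the oldest-first deletion order. It remains open whether an early rule with a different order, such as deleting new cuts first, achieves $O(nL^2)$ oracle calls.

## References

[1] MITCHELL, J. E., and RAMASWAMY, S., *Using selective orthonormalization to update the analytic center after the addition of multiple cuts*, Journal of Optimization Theory and Applications, Vol. 125, pp. 431–451, 2005. Numbering follows the version of February 17, 2004.

[2] ATKINSON, D. S., and VAIDYA, P. M., *A cutting plane algorithm for convex programming that uses analytic centers*, Mathematical Programming, Vol. 69, pp. 1–43, 1995.

[3] NEMIROVSKY, A. S., and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, John Wiley, Chichester, 1983.

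[4] VAIDYA, P. M., *A new algorithm for minimizing convex functions over convex sets*, Mathematical Programming, Vol. 73, pp. 291–341, 1996.

[5] LEE, Y. T., SIDFORD, A., and WONG, S. C., *A faster cutting plane method and its implications for combinatorial and convex optimization*, arXiv:1508.04874, 2015.

[6] JIANG, H., LEE, Y. T., SONG, Z., and WONG, S. C., *An improved cutting plane method for convex optimization, convex-concave games and its applications*, arXiv:2004.04250, 2020.

[7] GOFFIN, J.-L., LUO, Z.-Q., and YE, Y., *Complexity analysis of an interior cutting plane method for convex feasibility problems*, SIAM Journal on Optimization, Vol. 6, pp. 638–652, 1996.

[8] YE, Y., *Complexity analysis of the analytic center cutting plane method that uses multiple cuts*, Mathematical Programming, Vol. 78, pp. 85–104, 1997.

[9] GOFFIN, J.-L., and VIAL, J.-P., *Multiple cuts in the analytic center cutting plane method*, SIAM Journal on Optimization, Vol. 11, pp. 266–288, 2000.

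[10] RAMASWAMY, S., *Cutting plane algorithms for linear and convex programming*, PhD thesis, Rensselaer Polytechnic Institute, Troy, NY, 1995.

[11] IOANNOU, L. M., TRAVAGLIONE, B. C., and CHEUNG, D., *Convex separation from optimization via heuristics*, arXiv:cs/0603089, 2006.

[12] DEZA, A., NEMATOLLAHI, E., and TERLAKY, T., *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Mathematical Programming, Vol. 113, pp. 1–14, 2008.

[13] NESTEROV, Y., *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer Academic Publishers, Boston, 2004.
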